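# Denials can hide information: From offline perturbation to online auditing of random queries

Claude

*Autonomous unpublished manuscript*

**Keywords:** Auditing, Output perturbation, Price of simulatability

## Abstract

An auditor receives queries one at a time and must answer each exactly or deny it. An offline perturbation mechanism sees all the queries in advance and may answer some falsely. We prove that on random queries the first is nearly as powerful as the second. We assume $n$ independent records with a known distribution on a finite domain. Privacy means that no individual's secrets have posterior probabilities far from their priors, with denials counted as evidence.

Fix any distribution over arbitrary queries, and suppose that an offline mechanism privately answers $N$ random queries with error rate $\gamma$. We construct an online auditor that is private against every adaptive attacker, losing a constant factor in the privacy parameter. During the first $N/\mathrm{polylog}(n)$ rounds it denies a random query with probability $\gamma\cdot\mathrm{polylog}(n)$, even if an attacker chooses all the other queries. These bounds assume an inverse polynomial breach probability, and that the answer length, the number of secrets per individual, $1/\gamma$ and the inverse privacy parameter are polylogarithmic. The construction is information-theoretic, with no claim of efficiency.

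The auditor's denials depend on the data, and we show that they must. For a natural distribution of `max` queries and breach probability $1/n$, an efficient auditor answers $\Omega(\sqrt n/\log n)$ of the first $\sqrt n$ queries, while every simulatable auditor answers $O(\log n)$.

> *"Ask me no questions, and I'll tell you no fibs."*
> [Oliver Goldsmith]

## 1. Introduction

A data set $X=(x_1,\ldots,x_n)$ holds one private record for each of $n$ individuals, and users wish to evaluate queries on it. Two kinds of protection have long been studied [1]. An *auditor* gives only true answers and denies the queries it considers dangerous. A *perturbation* mechanism always replies, but its reply may be false. Auditing gives users the stronger promise. We ask what that promise costs.

Kenthapadi, Mishra and Nissim [15] showed that the auditors of [8,16] can be attacked through their denials. Their remedy was *simulatable* auditing, in which the decision to deny uses only what the attacker already knows. Nabar et al. [22] then raised two concerns about utility. One is the *price of simulatability*: safe queries may be lost because the auditor does not look at the true answer. The other is *denial of service*: a malicious user may ask harmless queries that force the auditor to deny everyone else.

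A small example shows how looking at the answer can help. Let $x$ be a secret uniform bit, let $y$ be a nonsensitive value uniform on $\{1,\ldots,100\}$, and consider the query $x+y$. The answers 1 and 101 disclose $x$, so a simulatable auditor that tolerates no breach must always deny. Now deny exactly when the answer is 1 or 101. This happens with probability $1/100$ for either value of $x$, and the entire reply is independent of $x$. The denial conveys information about the data, but none about the secret.

It is not clear that this idea scales. All $n$ individuals need protection at once. What a denial conveys may become harmful when combined with later answers, and the later queries are unknown. Nevertheless, we show that *on random queries, denying online is almost as effective as lying offline.*

### 1.1. Contributions

Our main result, Theorem 6.2, is a reduction that applies to every class of queries. Suppose that the records are independent over a finite domain, that each individual has $\ell$ secrets, and that answers have $b$ bits. Let $\mathcal Q$ be any distribution on queries. Suppose that some offline mechanism, given $N$ samples from $\mathcal Q$, errs on an expected $\gamma$ fraction, and with probability $1-\gamma$ changes the probability of no secret by more than $\varepsilon$.

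From the mechanism, the prior and $\mathcal Q$, we construct an auditor with two guarantees.

- Against any attacker, over any number of rounds, with probability $1-\delta$ the probability of no secret ever changes by more than $30\varepsilon$.
- In each of the first $N/\mathrm{poly}(b\ell/(\gamma\varepsilon))$ rounds, a fresh query from $\mathcal Q$ is denied with probability $O(\gamma\varepsilon^{-5}\log^4(n\ell/(\gamma\delta\varepsilon)))$, whatever the earlier queries were.

Conversely, a private auditor yields a perturbation mechanism, by replacing each denial with an arbitrary value. Up to the stated losses, the two models therefore support the same number of random queries. The second guarantee also excludes denial of service during those rounds. The queries may be Boolean sums, order statistics, variances or any mixture of these, provided their answers are short. We do not bound the running time.

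We also show that the price of simulatability can be exponential for both query classes studied in [15]. For a family of `sum` queries on bits, a private auditor answers $\Omega(n/\log n)$ distinct queries, while a simulatable one typically answers $O(\log n)$. In particular, our reduction cannot be made simulatable. For random `max` queries of expected size $\sqrt n$ and breach probability $1/n$, the corresponding numbers among the first $\sqrt n$ queries are $\Omega(\sqrt n/\log n)$ and $O(\log n)$. The auditors in these two examples are efficient.

### 1.2. Overview of the paper

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 contains the two separations. Section 5 introduces a general method for making denials depend on the data safely. Section 6 uses it to prove the main theorem, with one lemma deferred to Appendix A.

## 2. Related work

### 2.1. Online auditing

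We use the probabilistic notion of compromise from [15], where a simulatable auditor for sums is given under logconcave priors. Nabar et al. [22] treat `max` and `min` queries and study utility on random sums. Conditions under which randomness in the data makes exact answers private appear in [3,4,9]. Our concern is different: we compare auditors with the best perturbation mechanism, whatever the queries are.

Denials that depend on the data have been proposed before. Simulatable binding [26] groups the true data set with alternatives that are treated alike, and MaskIt [13] includes randomized suppression. Algorithm 1 below is in the spirit of [26].

The closest earlier mechanism is that of Ye, Cho and El Rouayheb [25]. They erase entries of a sequence so that the output is independent of a fixed set of sensitive variables. Their rule keeps a value with probability equal to its smallest likelihood over all settings of those variables. If the entire data set is sensitive, it releases no nonconstant query. We apply their rule directly in Section 4.1, and apply a variant to an auxiliary index in Section 6. Rejection sampling plays a similar role in lattice signatures [18].

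### 2.2. Comparisons between models

Biskup and Bonatti [5] compare lying with refusal in logical databases, where a breach means deducing a secret with certainty. Under differential privacy [10], Bun, Steinke and Ullman [7] separate offline from online mechanisms for worst-case query sequences. Blanc and Valiant [6] show that adaptive and oblivious corruptions of a random sample are equivalent up to a polynomial change in sample size. Their theorem is related in spirit, but in our setting the locations of denials are visible and the queries may be chosen by an attacker.

### 2.3. Techniques

Splitting a distribution into posteriors, and optimizing over such splits, is standard in information economics [2,14]. Approximating a mixture by a few samples is used in [17]. Appendix A adapts the entropy argument behind the pinning lemma [21,23]. Lemma 6.5 is an energy increment argument, as in regularity lemmas [24]. Matching answers one at a time follows Marton's coupling [19], and our per-individual budgets resemble the filters of [11].

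## 3. Probabilistic compromise with informative denials

### 3.1. Privacy definition

The data set $X$ is drawn from a product distribution $\mu$, which is also the attacker's prior. A *secret* of individual $i$ is a designated event determined by $x_i$. For a distribution $\nu$ on data sets, put
$$\operatorname{dev}(\nu)=\sup_F|\nu(F)-\mu(F)|,$$
where $F$ ranges over the secrets of all individuals. This is a convex function of $\nu$. We call $\nu$ *$\varepsilon$-safe* if $\operatorname{dev}(\nu)\le\varepsilon$.

**Definition 3.1.** An *auditor* is a randomized procedure with memory and access to $X$. It replies to each query $q$ with $q(X)$ or "denied". It is *$(\varepsilon,\delta)$-private* if for every adaptive attacker, with probability at least $1-\delta$, the posterior of $X$ given the transcript is $\varepsilon$-safe after every round. The transcript includes the denials. The auditor is *simulatable* if each decision to deny depends only on the earlier transcript, the current query and coins independent of $X$.

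**Definition 3.2.** Let $\mathcal Q$ be a distribution on queries with a common answer set. An *$(N,\varepsilon,\gamma)$-perturbation* for $\mathcal Q$ is a randomized procedure that receives $X$ and independent samples $q_1,\ldots,q_N$ from $\mathcal Q$, and outputs values $y_1,\ldots,y_N$ in the answer set such that:

1. the expected number of $t$ with $y_t\ne q_t(X)$ is at most $\gamma N$;
2. with probability at least $1-\gamma$, the posterior given all the pairs $(q_t,y_t)$ is $\varepsilon$-safe.

Note that a perturbation need not be private on queries chosen by an attacker.

To prove that an auditor is private, we will condition on a *log*, meaning any information that includes the transcript so far.

**Lemma 3.1.** *Suppose that for every attacker, with probability at least $1-\delta\varepsilon$, the posterior given the log is $\alpha$-safe after every round. Then the auditor is $(\alpha+\varepsilon,\delta)$-private.*

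**Proof.** Let $B$ be the exceptional event. By convexity, the posterior given the transcript has deviation at most $\alpha+\Pr[B\mid\text{transcript}]$. The second term is a nonnegative martingale with mean at most $\delta\varepsilon$. By the maximal inequality, the probability that it ever exceeds $\varepsilon$ is at most $\delta$. □

### 3.2. Discussion on the definition

In [15], the probability of every interval of prior mass at least $\beta$ may change by at most a factor $1+\lambda$. Take the secrets to be the half-lines $\{x_i\le v\}$ and $\{x_i<v\}$. Then $\varepsilon$-safety implies that requirement when $\varepsilon\le\beta\lambda/(2+2\lambda)$. Conversely, for $\beta\le1/2$ that requirement implies $\lambda$-safety, because a half-line or its complement has mass at least $1/2$. Half-lines at $O(1/\varepsilon)$ quantiles control all the others to within an additional $\varepsilon$. Thus a small number of secrets per individual captures the original definition.

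## 4. Examples where denials hide information

### 4.1. `sum` queries

Let the records be uniform bits, with secrets $\{x_i=1\}$. They consist of one bit $x_0$ and $M$ disjoint blocks of size $s$. The query $q_j$ asks for $x_0$ plus the sum of block $j$.

**Proposition 4.1.**

1. *If $s\ge\ln(2M/(\delta\varepsilon))/(2\varepsilon^2)$, some $(2\varepsilon,\delta)$-private auditor denies each $q_j$ with probability at most $1/\sqrt s$.*
2. *A simulatable $(1/4,\delta)$-private auditor that is asked only these queries answers at least $k$ distinct ones with probability at most $\delta+4e^{-k/(2s)}$.*

**Proof.** *Part 1:* Let $B$ be the probability mass function of $\mathrm{Bin}(s,1/2)$. When $q_j$ is first asked, release its value $a$ with probability $\min\{B(a),B(a-1)\}/B(a-x_0)$. Repeat the reply if $q_j$ is asked again, and deny all other queries.

For either value of $x_0$, the reply is $a$ with probability $\min\{B(a),B(a-1)\}$. Since the blocks are independent, the transcript is independent of $x_0$. By unimodality, the denial probability is $\max_aB(a)\le1/\sqrt s$.

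For the other individuals, put $x_0$ and all block sums in the log. The posterior mean of a bit is then its block average. By Hoeffding's inequality, all these averages are within $\varepsilon$ of $1/2$ with probability at least $1-\delta\varepsilon$. Apply Lemma 3.1 to their secrets.

*Part 2:* The decision to answer a new $q_j$ is independent of block $j$. After $k$ distinct answers, guess $x_0=1$ if their total exceeds $ks/2+k/2$, and $x_0=0$ otherwise. By Hoeffding's inequality, the probability of reaching this point and guessing wrongly is at most $e^{-k/(2s)}$. On a $1/4$-safe transcript, any guess is wrong with probability at least $1/4$. The bound follows. □

For small constants $\varepsilon,\delta$ we may take $s=\Theta(\log n)$ and $M=\Theta(n/\log n)$.

### 4.2. `max` queries

Let the records be independent samples from one continuous distribution, with all half-lines as secrets. A *random query* asks for the maximum over a set containing each individual independently with probability $1/\sqrt n$. Fix $0<\varepsilon<1/12$ and let $m=\lceil\ln(4n^2/\varepsilon)/(2\varepsilon^2)\rceil$.

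**Algorithm 1** `max` auditor.

Keep $m$ initially empty tables and a secret uniform index $J\in[m]$. On a query with set $S$:

1. Let $B$ be the set of members of $S$ not yet in the tables. If $|B|<m$, deny and end the round.
2. Enter the true values of $B$ in table $J$. In each other table, enter an independent uniform permutation of those values.
3. If all tables have the same maximum on $S$, output it. Otherwise deny.

**Proposition 4.2.**

1. *Algorithm 1 is $(3\varepsilon,1/n)$-private, uses $O(|S|\log n)$ operations per query, and denies the $t$-th of a sequence of random queries with probability $O(t\log n/\sqrt n)$.*
2. *A simulatable $(3\varepsilon,1/n)$-private auditor given at most $\sqrt n$ random queries answers $O(\log n)$ of them with probability $1-o(1)$.*

**Proof.** *Part 1:* Given the multiset of values on $B$, their true arrangement is uniform. Hence the $m$ arrangements are independent, uniform and independent of $J$. With the tables in the log, the posterior of an entered record is uniform on its $m$ entries. Other records keep their prior.

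The distribution function of $m$ or more independent samples is uniformly within $\varepsilon$ of the true one, except with probability $2e^{-2m\varepsilon^2}$ [20]. Apply this to the values in each block, and then to the entries of each individual. The log is always $2\varepsilon$-safe except with probability $4ne^{-2m\varepsilon^2}\le\varepsilon/n$, and Lemma 3.1 gives privacy.

For random queries we may assume $t\le\sqrt n/2$, so that Step 1 denies with probability $e^{-\Omega(\sqrt n)}$. Step 3 denies only if some table attains its maximum in $S\setminus B$. Each table has independent, identically distributed entries, and a given member of $S$ was queried before with probability at most $t/\sqrt n$. So Step 3 denies with probability at most $mt/\sqrt n$.

*Part 2:* Put $s=\sqrt n$, $k=\lceil64\ln n\rceil$ and $w=\ln^2n$. Call a value *high* if it is in the top $1/s$ of the distribution. With probability $1-o(1)$, every query has size in $[3s/4,2s]$, contains at most $w$ high values, and shares at most $w$ individuals with any other query. We stop the analysis if a violation is seen.

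The *block* of an answered query consists of its members that lie in no earlier answered query. At each answer, expose the multiset of values in the block and the individual values of the query's other members. The auditor's decisions depend only on the queries, the exposed information and its coins. Therefore the unexposed members of each block hold its remaining values in uniform order, independently across blocks. Individuals outside all blocks keep their prior.

During the first $k$ answers at most $k^2w$ individuals are exposed. Each block thus keeps at least $s/2$ unexposed members, and each exposure finds a high value with probability at most $2w/s$. So with probability $1-o(1)$ none does. Each new block contains a high value with probability at least $1-e^{-1/2}>1/3$. Hence, outside an event of probability $o(1)$, if a $k$-th answer is given then at least $k/4$ answered queries are *live* at that moment. By this we mean that the answer is high and is held by an unexposed member of the block.

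A later query contains two of the exposed individuals with probability at most $(k^2w/s)^2$. For each live block, it contains exactly one unexposed member with probability at least $1/16$, independently across blocks. By a union bound, with probability $1-o(1)$ every later query $S$ contains at most one exposed individual, and exactly one unexposed member of some live query $S'$. In particular $|S\cap S'|\le2$.

Suppose that such an $S$ receives the $(k+1)$-st answer. With probability at least $1/(2s)$, that unexposed member holds the answer to $S'$. Independently, no other member of $S$ is high with probability at least $(1-o(1))e^{-2}>1/8$. In this case the two answers coincide. Values are almost surely distinct, so the attacker learns that one of at most two individuals has exactly this value. Some posterior then has an atom of mass at least $1/2$, and its deviation is at least $1/4>3\varepsilon$. Thus the auditor gives such an answer with probability at most $16s/n=o(1)$. □

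## 5. A general approach: auditing with parallel worlds

From now on there are finitely many possible data sets, and a query is any function into a fixed set of at most $2^b$ answers, where $b\ge1$. Each individual has $\ell$ secrets, whose indicators form a vector $z_i\in\{0,1\}^\ell$. Entropy is measured in nats. When the query $q$ is understood, we write $\nu(a)$ for $\nu(q=a)$ and $\nu(\cdot\mid a)$ for the corresponding conditional distribution.

### 5.1. Splits

**Definition 5.1.** A *split* of $\nu$ is a random distribution $\nu'$, with finitely many labelled outcomes, such that $\mathbb E\nu'=\nu$. We define
$$\mathrm{cost}=H(\nu)-\mathbb EH(\nu'),\qquad \mathrm{gain}=\sum_i\bigl(H_\nu(z_i)-\mathbb EH_{\nu'}(z_i)\bigr).$$

Every split arises from a signal $U$ about $X\sim\nu$. Given $X$, select an outcome $\nu'$ of weight $w$ with probability $w\nu'(X)/\nu(X)$. The posterior is then $\nu'$, the cost is $I(X;U)$, and the gain is $\sum_iI(z_i;U)$. So both quantities are nonnegative, and the cost is at most the logarithm of the number of outcomes. Both add in expectation over successive splits. Pinsker's inequality, applied to each $z_i$, gives
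$$\sum_F\mathbb E\bigl(\nu'(F)-\nu(F)\bigr)^2\le\frac\ell2\cdot\mathrm{gain}.\tag{1}$$

For any continuous function $\Phi$, some split maximizes $\mathbb E\Phi(\nu')-\Phi(\nu)$, by compactness and Carathéodory's theorem. We use two properties of such an *optimal* split. Its value is nonnegative, since the trivial split is allowed. None of its outcomes has a split of positive value, since composing the two would improve on the optimum.

### 5.2. Worlds

The auditor maintains $m$ distributions $\nu_1,\ldots,\nu_m$, called *worlds*, which all start as the current posterior of $X$. It also holds a secret uniform index $J\in[m]$. It changes the worlds by two kinds of step, choosing each step as a function of the log and recording the result there.

- A *solo step* replaces one world $\nu_j$ by an outcome of a split. If $J=j$, the outcome is generated from $X$ by the signal above. Otherwise it is drawn according to the weights alone.
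- A *joint step* is allowed when a query $q$ has the same answer distribution in every world. It reveals $a=q(X)$ and replaces every $\nu_j$ by $\nu_j(\cdot\mid a)$.

The log also contains the attacker's queries and coins.

**Lemma 5.1.** *Given the log, $\Pr[J=j,X=x]=\nu_j(x)/m$. Hence the posterior of $X$ is $\bar\nu=\frac1m\sum_j\nu_j$, and each $\nu_j$ is a martingale.*

**Proof.** We use induction on the steps. Consider an outcome $\nu'$ of weight $w$ in a solo step on world $j$. The probability of this outcome together with $J=j$ and $X=x$ is $w\nu'(x)/m$. For $j'\ne j$ it is $w\nu_{j'}(x)/m$. So the outcome has probability $w$, and the formula is preserved. In a joint step the corresponding probability is $\nu_j(a)\nu_j(x\mid a)/m$, and $\nu_j(a)$ does not depend on $j$. In both cases each world keeps its expectation. □

Solo steps may change a world drastically, but their effects on $\bar\nu$ average out. Joint steps can move all worlds in the same direction, so the auditor must keep account of them.

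## 6. From perturbation to auditing

Fix $\varepsilon,\gamma,\delta\in(0,1/2]$ and an $(N,\varepsilon,\gamma)$-perturbation for $\mathcal Q$.

The plan is as follows. We first run the perturbation on queries of our own and keep part of the output as a *hint*. Given the hint, a moderate amount of further information hardly changes the answer distribution of a random query. The worlds will therefore nearly agree on that distribution. Rejection sampling makes them agree exactly, which permits a joint step.

We must also ensure that typical answers remain harmless. Suppose that typical queries return $x_i\oplus y$, where $y$ is a fixed parity of many bits. These queries are safe, and so is $y$ alone, but releasing $y$ makes all of them unsafe. We anticipate such keys by revealing them at the start, separately in each world.

### 6.1. The hint

Set
$$L=\lceil2b/\gamma^2\rceil,\qquad h=\lfloor N/L^2\rfloor,\qquad K=\gamma^2h.$$
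We assume $h\ge1$ and $\gamma\le\varepsilon^2$. Otherwise the auditor that always denies satisfies Theorem 6.2 below.

For a random variable $Y$, let $\mu_Y$ be the posterior of $X$ given $Y$. A *test pair* $(q,a)$ is obtained by drawing $q\sim\mathcal Q$ and then choosing $a$ with probability $\mu_Y(a)$, independently of everything else given $Y$.

**Lemma 6.1.** *There is a random variable $Y$ with finitely many values, generated from $X$, such that for a test pair $(q,a)$:*

1. *$I(X;Y)\le L^2K/2$.*
2. *$\Pr[\operatorname{dev}(\mu_Y)>2\varepsilon]\le\gamma/\varepsilon$ and $\Pr[\operatorname{dev}(\mu_Y(\cdot\mid a))>2\varepsilon]\le7\gamma/\varepsilon$.*
3. *If for each value of $Y$ we choose a split $\nu$ of $\mu_Y$, and the cost averaged over $Y$ is at most $K$, then $\mathbb E\,|\nu(a)/\mu_Y(a)-1|\le10\gamma$.*

The proof is in Appendix A.

### 6.2. Constructing the auditor

We use the parameters
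$$\Lambda=2L^2+1,\qquad R=\Bigl\lceil\frac{\ell\Lambda b}{\gamma\varepsilon^2}\Bigr\rceil,\qquad \Gamma=\frac{(\Lambda-1)K}{32R},\qquad k=\frac{\gamma\varepsilon^2K}{64R},$$
$$T=\Bigl\lfloor\frac{k\varepsilon^2}{8\ell^2\Lambda b}\Bigr\rfloor,\qquad \kappa=\Bigl\lceil\log_2\frac{3n\ell}{\gamma\delta\varepsilon}\Bigr\rceil,\qquad m=\Bigl\lceil\frac{3\kappa^2}{\varepsilon^2}\Bigr\rceil.$$

Given $Y$, a pair $(q,a)$ with $\mu_Y(a)>0$, and a distribution $\nu$ on the support of $\mu_Y$, define
$$\Delta_F(\nu)=\nu(F\mid a)-\nu(F),\qquad r(\nu)=\frac{\nu(a)}{\mu_Y(a)},\qquad u_F(\nu)=\frac{\nu(F\cap\{q=a\})}{\mu_Y(a)}-\nu(F).$$
The quantity $\Delta_F$, defined when $\nu(a)>0$, is the effect of the answer on the secret $F$. The quantity $u_F$ is a substitute for it that is linear in $\nu$. We have
$$-1\le u_F\le r,\qquad |u_F-\Delta_F|\le|r-1|.\tag{2}$$

Let $\varphi$ be the even, continuously differentiable, convex function with $\varphi(0)=0$ whose second derivative is 2 for $2\varepsilon<|u|<2$ and 0 elsewhere. It vanishes on $[-2\varepsilon,2\varepsilon]$ and satisfies $\varphi(u)\le4|u|$. For fixed $Y$, put
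$$\Psi(\nu)=\mathbb E_{(q,a)}\ \max_{|I|\le R}\ \sum_{F\in I}\varphi\bigl(u_F(\nu)\bigr),$$
where $(q,a)$ is a test pair and $I$ ranges over sets of secrets. The function $\Psi$ is continuous and convex. Since $|u_F|\le1+r$ and $\mathbb Er=1$, it takes values in $[0,8R]$.

For each secret $F$, the auditor keeps the sum $D_F$ of the changes made to $\bar\nu(F)$ by joint steps.

**Algorithm 2** General auditor.

*Setup.* Generate $Y$, and toss an independent coin that shows heads with probability $\gamma/\varepsilon^2$. If it shows heads or $\operatorname{dev}(\mu_Y)>2\varepsilon$, *shut down* and deny all queries. Otherwise start $m$ worlds at $\mu_Y$. Fix a split of $\mu_Y$ maximizing
$$\mathrm{gain}-\Lambda\cdot\mathrm{cost}+\Gamma\cdot\bigl(\mathbb E\Psi(\nu')-\Psi(\mu_Y)\bigr),\tag{3}$$
and apply it to each world in a solo step.

*In each round, on query $q$:*

1. In each world, apply a split maximizing $\mathrm{gain}-2\Lambda\cdot\mathrm{cost}$, as a solo step. This step does not depend on $q$.
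2. Call an answer $a$ *quiet* if $\nu_j(a)>0$ for all $j$ and $|\frac1m\sum_j\Delta_F(\nu_j)|\le12\varepsilon$ for all $F$. Put $c(a)=\min_j\nu_j(a)$ for quiet $a$, and $c(a)=0$ otherwise. Let $p=1-\sum_ac(a)$.
3. In each world, apply a solo step with two outcomes. The outcome *pass* has weight $1-p$ and distribution $\sum_ac(a)\nu_j(\cdot\mid a)/(1-p)$. The outcome *fail* has weight $p$ and distribution $\sum_a(\nu_j(a)-c(a))\nu_j(\cdot\mid a)/p$. Outcomes of weight zero are omitted.
4. If some world fails, deny. Otherwise perform a joint step and output $q(X)$.
5. *Freeze* every individual $i$, not yet frozen, who has a secret with $|D_F|>\varepsilon$. To do so, split each world according to the value of $z_i$, in solo steps.

The joint step is allowed because every world that passes has answer distribution $c/(1-p)$.

**Theorem 6.2.** *Let the records be independent over a finite domain, with $\ell$ secrets each, and let answers have $b$ bits. Let $\varepsilon,\gamma,\delta\in(0,1/2]$. If $\mathcal Q$ has an $(N,\varepsilon,\gamma)$-perturbation, then there is a $(30\varepsilon,\delta)$-private auditor with the following property. Suppose that*
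$$t\le c_0\,\frac{\gamma^{16}\varepsilon^6}{\ell^3b^8}\,N,$$
*where $c_0>0$ is an absolute constant. Let the first $t-1$ queries be chosen by any adaptive attacker, and let the $t$-th be an independent sample from $\mathcal Q$. Then the $t$-th query is denied with probability at most*
$$\frac{60m^2\gamma}{\varepsilon}=O\Bigl(\frac{\gamma}{\varepsilon^5}\log^4\frac{n\ell}{\gamma\delta\varepsilon}\Bigr).$$

We prove this for Algorithm 2, starting with privacy.

### 6.3. Privacy

**Lemma 6.3.** *Algorithm 2 is $(30\varepsilon,\delta)$-private.*

**Proof.** If the auditor shuts down, let the log contain only this fact and the transcript. The posterior is a normalized mixture of $\mu$, with weight $\gamma/\varepsilon^2$, and another distribution, with weight at most $\gamma/\varepsilon$. It is therefore $\varepsilon$-safe.

Otherwise the log contains $Y$, and $\mu_Y$ is $2\varepsilon$-safe. Fix a secret $F$ and write
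$$\bar\nu(F)=\mu_Y(F)+D_F+S_F/m,$$
where $S_F$ is the sum, over all solo steps including the setup, of the change in the affected $\nu_j(F)$.

Consider a joint step, and express it in terms of the worlds as they were in Step 2. Afterwards $\bar\nu(F)$ equals $\frac1m\sum_j\nu_j(F\mid a)$ for a quiet $a$. Just before the step it is an average of such values. So the step changes $D_F$ by at most $24\varepsilon$. Once the owner of $F$ is frozen, every $\nu_j(F)$ is 0 or 1 and never changes again. Hence $|D_F|\le25\varepsilon$ at all times.

The process $S_F$ is a martingale with increments bounded by 1. Let $V$ be the running sum of its conditional variances. Each $\nu_j(F)$ is a martingale in $[0,1]$, so from any stopping time the expected remaining increase in $V$ is at most $m/4$. A single step adds at most $1/4$. By Markov's inequality, whenever $V$ first reaches a multiple of $m$, it goes on to reach the next with probability at most $(m/4)/(m-1/4)\le1/2$. Thus $V$ ever reaches $\kappa m$ with probability at most $2^{-\kappa}$.

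Freedman's inequality [12] states that a martingale starting at 0, with increments bounded by 1, reaches absolute value $y$ while $V\le v$ with probability at most $2\exp(-y^2/(2v+2y/3))$. For $y=\varepsilon m$ and $v=\kappa m$, this is at most $2\exp(-\varepsilon^2m/(3\kappa))\le2e^{-\kappa}$.

A union bound over the secrets shows that $\bar\nu$ is always $28\varepsilon$-safe, except with probability $3n\ell\,2^{-\kappa}\le\delta\varepsilon$. Lemmas 5.1 and 3.1 complete the proof. □

### 6.4. Utility

A shutdown has probability at most $2\gamma/\varepsilon^2$. We analyze the process that never shuts down, and add this probability at the end.

Fix an attacker and a round $t\le T$. Let $\nu_j^0$ denote world $j$ after the setup, and let $\nu_j$ denote it after Step 1 of round $t$. Given $Y$, the distributions $\nu_j^0$ are independent and identically distributed. Given $Y$ and $\nu_j^0$, Lemma 5.1 shows that $\nu_j$ is a split of $\nu_j^0$.

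By optimality in (3), every split $\nu'$ of $\nu_j^0$ satisfies
$$\mathrm{gain}+\Gamma\cdot\bigl(\mathbb E\Psi(\nu')-\Psi(\nu_j^0)\bigr)\le\Lambda\cdot\mathrm{cost}.\tag{4}$$
Both terms on the left are nonnegative, because $\Psi$ is convex. We first show that the attacker cannot force much information into any world.

**Lemma 6.4.** *The split of $\mu_Y$ into $\nu_j^0$ has average cost at most $K/2$. The split of $\nu_j^0$ into $\nu_j$ has average cost at most $k$.*

**Proof.** Let $U$ be a signal realizing the first split, and let $C_0=I(X;U\mid Y)$ be its average cost. Because the records are independent, its average gain satisfies
$$\sum_iI(z_i;U\mid Y)\le\sum_iI(z_i;U,Y)\le I(X;U,Y)=I(X;Y)+C_0.\tag{5}$$
The optimum in (3) is nonnegative, so $(\Lambda-1)C_0\le I(X;Y)+8R\Gamma$. Lemma 6.1(1) and the definition of $\Gamma$ give $C_0\le K/4+K/4$.

Write the average cost of the second split as $C=C_1+C_2+C_3$. The three terms are the contributions of Step 1, of Steps 3 and 4, and of Step 5.

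Each split in Step 1 has gain at least $2\Lambda$ times its cost. By (4), the total average gain is at most $\Lambda C$. Hence $C_1\le C/2$.

In any round, Steps 3 and 4 together split a world into at most $2^b+2$ outcomes, at cost at most $2b$. Hence $C_2\le2bT$.

By optimality in Step 1, the same split has gain at most $2\Lambda\cdot2b$. This also bounds the expected gain of the joint step alone. Apply (1) in each world and average over the worlds using Jensen's inequality. The expected sum of the squared changes in the $D_F$ is then at most $2\ell\Lambda b$ per round. Each $D_F$ is a martingale, so after $t-1$ rounds
$$\sum_F\mathbb ED_F^2\le2\ell\Lambda bT.$$
A frozen individual keeps a secret with $|D_F|>\varepsilon$ forever. So the expected number of frozen individuals is at most $2\ell\Lambda bT/\varepsilon^2$. Each freeze costs at most $\ell$, which gives $C_3\le2\ell^2\Lambda bT/\varepsilon^2$.

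Altogether $C\le2(C_2+C_3)\le8\ell^2\Lambda bT/\varepsilon^2\le k$. □

Since $k\le K/2$, Lemma 6.1(3) applies to both $\nu_j^0$ and $\nu_j$. For a test pair,
$$\mathbb E|r(\nu_j^0)-1|\le10\gamma,\qquad \mathbb E|r(\nu_j)-1|\le10\gamma.\tag{6}$$
Call world $j$ *regular* for the test pair if both $r(\nu_j^0)$ and $r(\nu_j)$ are within $\varepsilon$ of 1. We next show that a typical answer has nearly the same effect as it had at the start, on all secrets simultaneously.

**Lemma 6.5.** *With probability at most $2\gamma$, world $j$ is regular and $|u_F(\nu_j)-u_F(\nu_j^0)|>5\varepsilon$ for some $F$.*

**Proof.** Write $u_F^0=u_F(\nu_j^0)$ and $u_F=u_F(\nu_j)$. Let $A=\{F:|u_F^0|>2\varepsilon\}$.

First we bound the probability that the world is regular and $|A|\ge R$. Splitting $\nu_j^0$ by the answer to $q$ costs at most $b$. So (4) and (1) give
$$\sum_a\nu_j^0(a)\sum_F\Delta_F(\nu_j^0)^2\le\ell\Lambda b/2.$$
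If $|r(\nu_j^0)-1|\le\varepsilon$, then $\mu_Y(a)\le2\nu_j^0(a)$, and by (2) every $F\in A$ has $|\Delta_F(\nu_j^0)|>\varepsilon$. The probability in question is thus at most $\ell\Lambda b/(R\varepsilon^2)\le\gamma$.

Let $E$ be the event that the world is regular, $|A|<R$, and some secret $F^*$ has $|u_{F^*}-u_{F^*}^0|>5\varepsilon$. It remains to show that $\Pr[E]\le\gamma$.

Choose a set $I^0$ attaining the maximum in the definition of $\Psi(\nu_j^0)$, as a function of $(Y,\nu_j^0,q,a)$. When $|A|<R$, take $I^0=A$. We claim that
$$\max_{|I|\le R}\sum_{F\in I}\varphi(u_F)\ \ge\ \sum_{F\in I^0}\Bigl(\varphi(u_F^0)+\varphi'(u_F^0)(u_F-u_F^0)\Bigr)+\varepsilon^2\mathbf 1_E.\tag{7}$$
Outside $E$, this follows from convexity with $I=I^0$.

On $E$, use $I=A\cup\{F^*\}$. The tangent term of a secret outside $A$ is zero, so including $F^*$ does not change the sum on the right. By regularity and (2), the segment between $u_{F^*}^0$ and $u_{F^*}$ lies in $[-2,2]$. Its length exceeds $5\varepsilon$, so $\varphi''=2$ on a part of it of length at least $\varepsilon$. By Taylor's formula with integral remainder, $\varphi(u_{F^*})$ exceeds its tangent term by at least $2\int_0^\varepsilon v\,dv=\varepsilon^2$. This proves (7).

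Now take expectations in (7). The linear terms vanish, since $u_F$ is linear and $\mathbb E[\nu_j\mid Y,\nu_j^0,q,a]=\nu_j^0$. By (4) and Lemma 6.4,
$$\varepsilon^2\Pr[E]\le\mathbb E\Psi(\nu_j)-\mathbb E\Psi(\nu_j^0)\le\Lambda k/\Gamma\le\gamma\varepsilon^2.\qquad\square$$

**Lemma 6.6.** *For a test pair $(q,a)$, the answer $a$ fails to be quiet for the worlds $\nu_1,\ldots,\nu_m$ with probability at most $51m\gamma/\varepsilon$.*

**Proof.** Let $\tilde u_F(\nu)$ equal $u_F(\nu)$ if $r(\nu)\le2$, and 0 otherwise. It takes values in $[-1,2]$. Let $\mathbb E_0$ denote expectation over $\nu_1^0$ with $(Y,q,a)$ fixed. By linearity, $\mathbb E_0u_F(\nu_1^0)=u_F(\mu_Y)=\Delta_F(\mu_Y)$. When $r>2$ we have $|u_F|\le r\le2(r-1)$. Hence, for every $F$,
$$|\mathbb E_0\tilde u_F(\nu_1^0)-\Delta_F(\mu_Y)|\le2\,\mathbb E_0|r(\nu_1^0)-1|.\tag{8}$$

We exclude five events.

- Some world is not regular. By (6), this has probability at most $20m\gamma/\varepsilon$.
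- The event of Lemma 6.5 occurs for some world. This has probability at most $2m\gamma$.
- For some $F$, the average $\frac1m\sum_j\tilde u_F(\nu_j^0)$ differs from $\mathbb E_0\tilde u_F(\nu_1^0)$ by more than $\varepsilon$. By Hoeffding's inequality, this has probability at most $2n\ell e^{-2m\varepsilon^2/9}\le\gamma$.
- The right side of (8) exceeds $\varepsilon$. By (6), this has probability at most $20\gamma/\varepsilon$.
- One of $\mu_Y$ and $\mu_Y(\cdot\mid a)$ is not $2\varepsilon$-safe. By Lemma 6.1(2), this has probability at most $8\gamma/\varepsilon$.

These probabilities sum to at most $51m\gamma/\varepsilon$. If none of the events occurs, then $\nu_j(a)>0$ and $\tilde u_F(\nu_j^0)=u_F(\nu_j^0)$ for all $j$ and $F$. Consecutive terms of the sequence
$$\frac1m\sum_j\Delta_F(\nu_j),\quad \frac1m\sum_ju_F(\nu_j),\quad \frac1m\sum_ju_F(\nu_j^0),\quad \mathbb E_0\tilde u_F(\nu_1^0),\quad \Delta_F(\mu_Y),\quad 0$$
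then differ by at most $\varepsilon$, $5\varepsilon$, $\varepsilon$, $\varepsilon$ and $4\varepsilon$ respectively. The total is $12\varepsilon$, so $a$ is quiet. □

**Proof of Theorem 6.2.** Privacy is Lemma 6.3. In round $t\le T$,
$$p=\sum_a\bigl(\mu_Y(a)-c(a)\bigr)\le\sum_{a\text{ not quiet}}\mu_Y(a)+\sum_j\sum_a\bigl(\mu_Y(a)-\nu_j(a)\bigr)_+.$$
For a fresh query from $\mathcal Q$, Lemma 6.6 and (6) give $\mathbb Ep\le51m\gamma/\varepsilon+5m\gamma$. Each of the $m$ worlds fails with probability $p$. Including a shutdown, the denial probability is at most
$$m\,\mathbb Ep+2\gamma/\varepsilon^2\le60m^2\gamma/\varepsilon.$$

Finally, $K=\Omega(\gamma^6N/b^2)$, $\Lambda=O(b^2/\gamma^4)$ and $R=O(\ell b^3/(\gamma^5\varepsilon^2))$. Hence $k=\Omega(\gamma^{12}\varepsilon^4N/(\ell b^5))$ and $T\ge\lfloor c_0\gamma^{16}\varepsilon^6N/(\ell^3b^8)\rfloor$. □

**Remark (the converse).** Suppose that an $(\varepsilon,\delta)$-private auditor denies an expected $\gamma$ fraction of $N$ random queries. Replace its denials by a fixed answer. By convexity, the resulting posterior satisfies $\mathbb E(\operatorname{dev}-\varepsilon)_+\le\delta$. This gives an $(N,2\varepsilon,\max\{\gamma,\delta/\varepsilon\})$-perturbation.

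Apply this to Proposition 4.1, with $s=\Theta(\log^{10}n)$, $\delta=1/n$, a small constant $\varepsilon$, and $\mathcal Q$ uniform on the $M$ queries. We obtain a perturbation for every $N$. Theorem 6.2 then promises answers to all but an $o(1)$ fraction of $M$ random queries, of which $\Omega(M)$ are distinct. By Proposition 4.1(2), no simulatable auditor achieves this.

**Remark (groups).** Secrets may also be functions of groups of records, provided each record lies in at most $d$ groups. Let $i$ index the groups and let $n$ be their number. Independence was used only in (5). For independent records and any signal $U$, the chain rule gives $I(x_G;U)\le\sum_{v\in G}I(x_v;U\mid x_1,\ldots,x_{v-1})$. So (5) holds with its right side multiplied by $d$. With $\Lambda=d(2L^2+1)$ and $\Gamma=(\Lambda-d)K/(32R)$, the proof goes through and $T$ decreases by a factor $O(d^2)$.

## 7. Conclusions and future directions

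Simulatability prevents denials from carrying any information. Privacy requires only that they carry little information about the secrets, and the difference in utility can be exponential. Under this weaker requirement, and with independent records, online auditors match offline perturbation on random queries up to the losses in Theorem 6.2. They do so even when other users are hostile.

Algorithm 2 optimizes over distributions on all data sets. Finding efficient versions for particular query classes, beyond the examples of Section 4, is a natural next step. The powers of $\gamma$ and $b$ in the theorem are large, and its denial bound is useful only when $\gamma$ is below roughly $\varepsilon^5/\log^4n$. We do not know the best dependence on these parameters.

Like the `sum` auditor of [15], our general auditor must know the prior that the attacker holds. Algorithm 1 needs no knowledge of the common distribution of the records, and it would be useful to understand when this is possible. We also do not know whether the reduction extends to arbitrarily correlated records.

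## Appendix A. Proof of Lemma 6.1

Run the perturbation on $N$ independent queries from $\mathcal Q$. List the resulting pairs in uniformly random order as $W_1,\ldots,W_N$, and write $W_j=(q_j,y_j)$. These pairs are exchangeable given $X$. The queries are still independent of each other and of $X$, and $\Pr[y_j\ne q_j(X)]\le\gamma$ for every $j$.

**Choosing the hint.** An offline mechanism can let early outputs depend on later queries. We first bound this dependence. By independence of the queries and exchangeability,
$$(N-j)\,I(q_{j+1};X,W_{\le j})\le I(q_{>j};X,W_{\le j})=I(q_{>j};y_{\le j}\mid X,q_{\le j})\le jb.$$
For $j\le Lh\le N/L$, it follows that
$$I(q_{j+1};X,W_{\le j})\le\frac b{L-1}\le\gamma^2.\tag{9}$$

Put $H_j=H(W_{j+1}\mid W_{\le j})$. This is finite because there are finitely many queries, and nonincreasing in $j$ by exchangeability. We have $H_0\le H(\mathcal Q)+b$, while (9) gives $H_{Lh}\ge H(\mathcal Q)-\gamma^2$. The total decrease is at most $2b$. Hence some $s\in\{0,h,\ldots,(L-1)h\}$ satisfies
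$$H_s-H_{s+h}\le2b/L\le\gamma^2.\tag{10}$$
Fix this $s$, and set $Y=W_{\le s}$ and $W=W_{s+1}$.

Let $Z=(q,q(X))$ for a fresh $q\sim\mathcal Q$. Given $Y$, it has the distribution of a test pair. By (9) and Pinsker's inequality, $(X,Y,q)$ and $(X,Y,q_{s+1})$ are within total variation distance $\gamma$. Accounting for the event $y_{s+1}\ne q_{s+1}(X)$, we get
$$d_{\rm TV}\bigl((X,Y,Z),(X,Y,W)\bigr)\le2\gamma.\tag{11}$$

*Part 1:* We have $I(X;Y)=I(X;y_{\le s}\mid q_{\le s})\le Lhb\le L^2K/2$.

*Part 2:* Let $f(\nu)=(\operatorname{dev}(\nu)-\varepsilon)_+$. This function is convex and at most 1. By Definition 3.2 and Jensen's inequality, $\mathbb Ef(\mu_Y)\le\gamma$ and $\mathbb Ef(\mu_{Y,W})\le\gamma$.

Now $f(\nu)$ is the maximum of $\mathbb E_\nu g$ over the functions $g=0$ and $g=\pm(\mathbf 1_F-\mu(F))-\varepsilon$. All these functions take values in $[-2,1]$. For each value of $(Y,Z)$ choose a maximizing $g$, and choose $g=0$ on values that never occur. Applying the same rule to $(Y,W)$ and using (11) gives
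$$\mathbb Ef(\mu_{Y,Z})\le\mathbb Ef(\mu_{Y,W})+3\cdot2\gamma\le7\gamma.$$
Both claims follow from Markov's inequality.

*Part 3:* Realize the split by a signal $U$, generated from $(X,Y)$ with fresh randomness. Then $I(U;X\mid Y)\le K$, and $W_{s+1},\ldots,W_{s+h}$ are exchangeable given $(Y,U)$. By data processing, the chain rule and subadditivity of entropy,
$$K\ge I(U;W_{s+1},\ldots,W_{s+h}\mid Y)\ge hH_{s+h}-h\,H(W\mid Y,U).$$
Together with (10), this gives
$$I(U;W\mid Y)=H_s-H(W\mid Y,U)\le\gamma^2+K/h=2\gamma^2.$$
By Pinsker's inequality, $d_{\rm TV}(P_{YUW},P_{YU}P_{W\mid Y})\le\gamma$. By (11), replacing $W$ with $Z$ moves each of these two distributions by at most $2\gamma$. Thus
$$d_{\rm TV}(P_{YUZ},P_{YU}P_{Z\mid Y})\le5\gamma.$$
The left side equals $\frac12\mathbb E\sum_a|\nu(a)-\mu_Y(a)|$, where the expectation is over $Y$, $\nu$ and $q$. This is half the quantity in Part 3. □

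## References

[1] N. Adam, J. Wortmann, Security-control methods for statistical databases: A comparative study, ACM Computing Surveys 21 (4) (1989) 515–556.

[2] R. Aumann, M. Maschler, Repeated Games with Incomplete Information, MIT Press, 1995.

[3] R. Bassily, A. Groce, J. Katz, A. Smith, Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy, in: FOCS, 2013.

[4] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta, Noiseless database privacy, in: ASIACRYPT, 2011.

[5] J. Biskup, P. Bonatti, Lying versus refusal for known potential secrets, Data & Knowledge Engineering 38 (2001) 199–222.

[6] G. Blanc, G. Valiant, Adaptive and oblivious statistical adversaries are equivalent, arXiv:2410.13548.

[7] M. Bun, T. Steinke, J. Ullman, Make up your mind: The price of online queries in differential privacy, in: SODA, 2017.

[8] F. Chin, Security problems on inference control for SUM, MAX, and MIN queries, Journal of the ACM 33 (3) (1986) 451–464.

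[9] Y. Duan, Privacy without noise, in: CIKM, 2009.

[10] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, in: TCC, 2006.

[11] V. Feldman, T. Zrnic, Individual privacy accounting via a Rényi filter, in: NeurIPS, 2021.

[12] D. Freedman, On tail probabilities for martingales, Annals of Probability 3 (1975) 100–118.

[13] M. Götz, S. Nath, J. Gehrke, MaskIt: Privately releasing user context streams for personalized mobile applications, in: SIGMOD, 2012.

[14] E. Kamenica, M. Gentzkow, Bayesian persuasion, American Economic Review 101 (2011) 2590–2615.

[15] K. Kenthapadi, N. Mishra, K. Nissim, Denials leak information: Simulatable auditing, Journal of Computer and System Sciences 79 (2013) 1322–1340. Preliminary version in: PODS, 2005.

[16] J. Kleinberg, C. Papadimitriou, P. Raghavan, Auditing Boolean attributes, Journal of Computer and System Sciences 66 (1) (2003) 244–253.

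[17] R. Lipton, N. Young, Simple strategies for large zero-sum games with applications to complexity theory, in: STOC, 1994.

[18] V. Lyubashevsky, Fiat–Shamir with aborts: Applications to lattice and factoring-based signatures, in: ASIACRYPT, 2009.

[19] K. Marton, A simple proof of the blowing-up lemma, IEEE Transactions on Information Theory 32 (1986) 445–446.

[20] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990) 1269–1283.

[21] A. Montanari, Estimating random variables from random sparse observations, European Transactions on Telecommunications 19 (2008) 385–403.

[22] S. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, R. Motwani, Towards robustness in query auditing, in: VLDB, 2006.

[23] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: SODA, 2012.

[24] T. Tao, Szemerédi's regularity lemma revisited, Contributions to Discrete Mathematics 1 (2006) 8–28.

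[25] F. Ye, H. Cho, S. El Rouayheb, Mechanisms for hiding sensitive genotypes with information-theoretic privacy, arXiv:2007.05139.

[26] L. Zhang, S. Jajodia, A. Brodsky, Simulatable binding: Beyond simulatable auditing, in: Secure Data Management, 2008.
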